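\documentclass[reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,mathtools,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{informal}{Main Theorem}
\newtheorem*{cited}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Osc}{Osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
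\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ga}{\Gamma^{\mathrm a}}
\newcommand{\Go}{\Gamma^{\mathrm o}}

\title[Constant Regret and Logarithmic Oscillation]
{Constant Regret and Logarithmic Oscillation\\ in General Games via Multiscale Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The HOOD algorithm of Abbadi, Laraki and Mertikopoulos attains constant regret in every finite game through a design meant to suppress large oscillations of play. We determine how far such oscillations can be suppressed. First, for every $\xi>0$ we construct a fixed game in which a HOOD player makes $\Omega(T^{1/2-\xi})$ swings of constant size in $T$ rounds. The same holds for the two algorithms with the best known regret. Second, we give an uncoupled algorithm which matches that regret, $O(\sqrt N\log K)$ for $N$ players with $K$ actions, while each player makes only $O(\log K\log T)$ swings of any fixed size. Under this algorithm, in every game and for every player, either her strategy converges or her regret tends to $-\infty$. Third, the rate $\log T$ is optimal: in games with $O(\log T)$ players and two actions, every rule with small average regret makes $\Omega(\log T)$ swings per player, even if it is centralized, randomized and receives exact feedback.
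\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a repeated game, each player picks a mixed strategy, observes what each of her actions would have earned, and revises her choice. Her \emph{regret} is the amount by which the best fixed action would have outperformed her. It is now known that uncoupled players can keep their regret bounded forever in any finite game. This was shown independently by Liu, Farina and Ozdaglar \cite{LFO26} and by Abbadi, Laraki and Mertikopoulos \cite{ALM26}. The latter present their algorithm, higher-order optimism with discounting (HOOD), as a way of damping large oscillations of play.

The analyses of such algorithms measure movement by a sum of squared one-step displacements, or of the corresponding Bregman divergences. This says little about large oscillations. A point that travels around a circle at speed $t^{-0.51}$ has a finite sum of squared steps, yet it completes about $T^{0.49}$ turns by time $T$. We therefore count oscillations directly. An \emph{$\eps$-swing} of a player is a time interval, of any length, across which her mixed strategy changes by at least $\eps$ in the $\ell_1$ norm. A bounded sum of squared steps limits the number of successive $\eps$-swings only to $O(\sqrt T/\eps)$. This leaves the following question.
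\begin{quote}\centering\itshape
How many large swings must the players of a general game make\\
in order to keep their regret bounded?
\end{quote}
As in \cite{ALM26}, the only feedback is the exact mixed payoff vector of each round.

\smallskip\noindent\textbf{Our results and earlier work.}
The answer is logarithmic in the horizon, and HOOD misses it by an exponential margin.

\begin{informal}[Informal version]\leavevmode
\begin{enumerate}
\item There is a deterministic uncoupled rule, \emph{damping at all scales with Hedge} (DASH), under which every player of every finite game has regret $O(\sqrt N\log K)$ and makes $O(\log K\log T)$ swings of any fixed size. Each player's strategy converges unless her regret tends to $-\infty$.
\item Every rule whose regret after $t$ rounds is at most $\poly(N)\,t^{1-\Omega(1)}$ makes $\Omega(\log T)$ swings of constant size per player, on average, in some two-action game with $O(\log T)$ players.
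\item For every $\xi>0$ there is a fixed game in which HOOD makes $\Omega(T^{1/2-\xi})$ swings of size $1/2$, while DASH converges to a Nash equilibrium.
\end{enumerate}
\end{informal}

Fast rates in general games began with the $O(T^{1/4})$ regret bound of Syrgkanis et al.\ \cite{SALS15}. It was lowered to $O(\log^4T)$ in \cite{DFG21}, to $O(\log T)$ in \cite{FAL22,SPF25}, and to a constant in \cite{LFO26,ALM26}. The best known constant is $O(\sqrt N\log K)$. It is attained by the MORM algorithm of Soleymani and Piliouras \cite{SP26} and by the CAOH algorithm of Ha and Luo \cite{HL26}. Optimistic Hedge with a small fixed step also has bounded regret \cite{Ha26}, although its cycles can make the bound exponential in the size of the game \cite{DEEK26}. Part (3) applies to these three algorithms as well. Table~\ref{tab:rates} summarizes the comparison.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
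\toprule
\textbf{Rule}&\textbf{Individual regret}&\textbf{Large swings, worst case}\\
\midrule
HOOD \cite{ALM26}&$O(N^3\log^2K)$&$\Omega(\sqrt T)$ \ (Theorem~\ref{thm:hood})\\
MORM \cite{SP26}, CAOH \cite{HL26}&$O(\sqrt N\log K)$&$\Omega(\sqrt T)$ \ (Theorem~\ref{thm:hood})\\
DASH&$O(\sqrt N\log K)$&$O(\log K\log T)$ \ (Theorem~\ref{thm:main})\\
Any rule, $K=2$&$\poly(N)\,T^{1-\Omega(1)}$&$\Omega(\log T)$ \ (Theorem~\ref{thm:all})\\
\bottomrule
\end{tabular}
\medskip
\caption{Regret and oscillation in general finite games.}\label{tab:rates}
\end{table}

Cycling itself is an old theme. Fictitious play cycles in Shapley's game with geometrically growing periods \cite{Sha64}, and continuous-time regularized learning is recurrent in zero-sum games with an interior equilibrium \cite{MPP18}. Part (1) says that a logarithmic count of cycles, as in Shapley's example, can be enforced in all games at once. Swings differ from the switches of lazy online learning \cite{AT18}: every change of action counts as a switch, whereas small adjustments are free here.

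\smallskip\noindent\textbf{How DASH works.}
A player whose strategy swings back and forth can arrange to profit from it. DASH ties the Hedge iterate to a family of \emph{anchors}, one for each distance $2^{-j}$. When the iterate is farther than $2^{-j}$ from the $j$-th anchor, the two are pulled toward each other. Every swing then lowers the player's regret by an amount that depends on its size but not on its duration. After $O(\log K)$ large swings she has saved enough to halve her step size, which doubles the value of all later swings. Her regret is thus exponentially negative in the number of swings, and it cannot fall below $-2T$.

\smallskip\noindent\textbf{The closest work, and the ideas we borrow.}
Anagnostides et al.\ \cite{APFS22} bound the sum of squared steps of optimistic mirror descent in games whose regrets have a nonnegative sum. Our example lies in this class, and it shows that such a bound does not make the strategies converge. In \cite{AFPS22} the same authors prove that, in bimatrix games, optimistic mirror descent either visits an approximate Nash equilibrium or has linearly negative regret. Our alternative holds for each player separately, for any number of players, and gives convergence of the whole sequence. On the other hand, its negative regret need not be linear.

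We take the multiplicative form of optimism, and the use of Hellinger distance to obtain the factor $\sqrt N$, from \cite{SP26}. Slowing down a player with negative regret is the cautious optimism of \cite{SPF25}, and is implicit in the lifted regularizers of \cite{FAL22,ALM26}. Attraction to a reference strategy is a known way to stabilize zero-sum learning \cite{Per21}. Profiting from oscillations at all scales is the idea behind Doob's upcrossing inequality and its pathwise forms \cite{Vov08}. Part (3) starts from a constant of motion as in \cite{MPP18}. Part (2) rests on the communication complexity of Brouwer fixed points \cite{BR17,GKP21}, and it handles exact feedback by adding Gaussian noise, as is done for adaptive linear measurements in \cite{PW13}.

\section{Preliminaries}\label{sec:prelim}

\subsection{General notation}
Let $\Delta_K$ be the probability simplex in $\R^K$, with vertices $e_\alpha$. The product $\odot$ and the functions $\exp$, $\sgn$ and $\sqrt{\cdot}$ act coordinatewise. We write $\Var_p$ and $\Cov_p$ for the variance and covariance of the coordinates of vectors under $p\in\Delta_K$. The Hellinger distance $H(p,q)=\norm{\sqrt p-\sqrt q}_2$ satisfies the standard inequalities
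\begin{equation}\label{eq:info}
\max\{H(p,q)^2,\tfrac12\norm{p-q}_1^2\}\le D_{\rm KL}(p\|q),
\qquad
\Big\lVert\bigotimes_jp_j-\bigotimes_jq_j\Big\rVert_1^2\le4\sum_jH(p_j,q_j)^2 .
\end{equation}

\subsection{Finite games}
There are $N\ge2$ players, each with $K\ge2$ actions. The payoff functions $u_i$ take values in $[-1,1]$ and are extended multilinearly to mixed profiles. For a distribution $\mu$ on pure profiles, let
\[
\operatorname{gap}_i(\mu)=\max_\alpha\E_{a\sim\mu}[u_i(\alpha,a_{-i})-u_i(a)].
\]
Then $\mu$ is a \emph{coarse correlated equilibrium} (CCE) if all gaps are nonpositive. We call player $i$ \emph{tight} if $\operatorname{gap}_i(\mu)=0$ for every CCE $\mu$. A game has \emph{nonnegative total regret} if $\sum_i\operatorname{gap}_i(\mu)\ge0$ for all $\mu$. Two-player zero-sum games have this property, and it makes all players tight.

In a \emph{binary} game the actions are $0$ and $1$. There we often describe a mixed strategy by the probability of action $1$, so the $\ell_1$ distance is twice the difference of these probabilities.

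\subsection{Feedback, regret and oscillation}
In round $t$, player $i$ plays $x_{i,t}\in\Delta_K$ and observes $v_{i,t}=(u_i(\alpha,x_{-i,t}))_\alpha$. We put $v_{i,0}=0$ and
\[
g_{i,t}=v_{i,t}-\ip{x_{i,t}}{v_{i,t}}\one,\qquad
y_{i,T}=\sum_{t=1}^Tg_{i,t},\qquad
\Reg_i(T)=\max_\alpha\ip{e_\alpha}{y_{i,T}}.
\]
The \emph{oscillation count} $\Osc_i(T,\eps)$ is the largest $m$ for which there are rounds
\[
1\le s_1<t_1\le s_2<t_2\le\dots\le s_m<t_m\le T
\quad\text{with}\quad
\norm{x_{i,t_l}-x_{i,s_l}}_1\ge\eps\ \text{ for all }l.
\]
The sequence $x_{i,t}$ converges if and only if $\sup_T\Osc_i(T,\eps)<\infty$ for every $\eps>0$. We drop the index $i$ when discussing one player.

\section{Algorithm and main results}\label{sec:alg}

\subsection{Anchors and epochs}
Set
\[
L=1+\log K,\qquad \eta=\frac1{100\sqrt N},\qquad B=\frac L\eta=100\sqrt N\,(1+\log K).
\]
A player keeps a base strategy $p_t\in\Delta_K$ and anchors $q_{j,t}\in\Delta_K$, $j\ge1$. Anchor $j$ has radius $r_j=2^{-j}$ and weight $w_j=1/(j(j+1))$, so $\sum_jw_j=1$. Each player divides time into her own epochs $k=1,2,\dots$, with parameters
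\[
\eta_k=2^{-k}\eta,\qquad h_k=8k^2,\qquad\theta_k=h_k\eta_k .
\]
In round $t$ of epoch $k$, the set of \emph{active} anchors and their forces are
\begin{equation}\label{eq:force}
J_t=\{j:2^j\le t,\ \norm{p_t-q_{j,t}}_1>r_j\},\qquad
\phi_{j,t}=\begin{cases}(r_j/h_k)\sgn(p_t-q_{j,t})&j\in J_t,\\0&j\notin J_t.\end{cases}
\end{equation}
The \emph{credit} of the round is $\Gamma_t=\Ga_t+\Go_t$. It has an anchor part and an optimistic part:
\begin{equation}\label{eq:credit}
\Ga_t=\frac1{h_k}\sum_{j\in J_t}w_jr_j^2,\qquad
\Go_t=h_k\eta_k^2\bigl[\Var_{p_t}(v_t)+\Var_{p_t}(v_{t-1})\bigr].
\end{equation}

\subsection{The algorithm}
An epoch consists of a \emph{learning phase}, which lasts until enough credit has been collected, and a short \emph{return phase}, which leads back to the uniform strategy. A learning phase may last forever.

\begin{algorithm}[ht]
\caption{DASH ($t$ always denotes the current round of the game)}\label{alg:dash}
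\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\State set the base strategy and all anchors to $\one/K$
\Repeat\Comment{learning phase}
\State play $x_t=p_t\odot\bigl(\one+\theta_k(v_{t-1}-\ip{p_t}{v_{t-1}}\one)\bigr)$ and observe $v_t$
\State $z_t\gets\eta_kv_t-\sum_jw_j\phi_{j,t}$
\State $p_{t+1}\propto p_t\odot\exp(z_t)$, and $q_{j,t+1}\propto q_{j,t}\odot\exp(\phi_{j,t})$ for all $j$
\Until{the credits $\Gamma_t$ of this phase sum to at least $28L$}
\State let $\hat x$ be the last strategy played
\For{$s=1,\dots,h_k$}\Comment{return phase}
\State play $\cos^2\bigl(\tfrac{\pi s}{2h_k}\bigr)\hat x+\sin^2\bigl(\tfrac{\pi s}{2h_k}\bigr)\one/K$ and observe the payoff vector
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\theta_k\le1/8$, every $x_t$ is a probability vector. The rule needs only $N$, $K$ and the player's own payoff vectors. Anchors with $2^j>t$ have never moved, so round $t$ takes $O(K\log(2t))$ operations.

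\subsection{Regret and oscillation guarantee}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, if all players of a finite game use Algorithm~\ref{alg:dash}, then for every player $i$, every $T\ge1$ and every $\eps\in(0,1]$,
\begin{align}
\Reg_i(T)&\le6B=600\sqrt N\,(1+\log K),\label{eq:reg}\\
\Osc_i(T,\eps)&\le CL\,\frac{\log^2(4/\eps)}{\eps^2}\,\log\Bigl(8-\frac{\Reg_i(T)}B\Bigr)
\le CL\,\frac{\log^2(4/\eps)}{\eps^2}\,\log(8+T).\label{eq:osc}
\end{align}
\end{theorem}

The last bound does not depend on $N$, and one run satisfies it for all $\eps$ at once. Summing over dyadic $\eps$ shows that, for every $p>2$ and all times $t_0<\dots<t_m\le T$, we have $\sum_l\norm{x_{i,t_l}-x_{i,t_{l-1}}}_1^p\le C_pL\log(8+T)$.

\begin{corollary}\label{cor:conv}
Suppose all players use Algorithm~\ref{alg:dash}.
\begin{enumerate}
\item[(a)] For each player $i$, either $x_{i,t}$ converges or $\Reg_i(T)\to-\infty$.
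\item[(b)] The strategy of every tight player converges. If all players are tight, play converges to a Nash equilibrium.
\item[(c)] In a game with nonnegative total regret, each player makes $O(L\log N\cdot\eps^{-2}\log^2(4/\eps))$ swings of size $\eps$ over the whole infinite run.
\end{enumerate}
\end{corollary}

\begin{remark}[Adversarial opponents]
The switching rule of \cite[Appendix D]{ALM26} applies unchanged. A player who moves to Hedge once her regret exceeds $6B$ has sublinear regret against any opponents, and by \eqref{eq:reg} nobody does so in self-play.
\end{remark}

\subsection{Lower bounds}
A \emph{centralized rule} chooses the whole profile $x_t$ as a measurable function of a random seed and of the earlier payoff vectors of all players. It may depend on $N$ and $T$ and has no computational limits. This includes all uncoupled rules in our feedback model, even those that signal through the digits of their strategies.

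\begin{theorem}\label{thm:all}
There are absolute constants $\rho,c,C>0$ such that for every large $T$ there is $N\le C\log T$ with the following property. For every centralized rule there is a binary $N$-player game in which, with probability at least $1/4$, either $\Reg_i(t)>\rho t$ for some $i$ and some $t\in[\sqrt T,T]$, or
\[
\frac1N\sum_{i=1}^N\Osc_i(T,\rho)\ge c\log T.
\]
\end{theorem}

A regret guarantee $\poly(N)\,t^{1-\Omega(1)}$ excludes the first alternative for large $T$. Hence the factor $\log(8+T)$ in \eqref{eq:osc} cannot be replaced by $o(\log T)$, for this or any other algorithm.

Our second lower bound concerns regret-based rules in the sense of Hart and Mas-Colell \cite{HMC01}, with an optimistic correction of any order whose memory is discounted.

\begin{definition}\label{def:pot}
A deterministic rule for a player with two actions is a \emph{potential rule} if there are constants $M>0$ and $\kappa\in(0,1)$, and a function $\Phi:\R^2\to\R$ whose gradient is locally Lipschitz and has positive entries, such that:
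\begin{enumerate}
\item[(P1)] the set $\{y:\Phi(y)\le\Phi(0)\}$ is convex, and both coordinates are bounded above on it;
\item[(P2)] the choice map $Q=\nabla\Phi/\ip\one{\nabla\Phi}$ is Lipschitz;
\item[(P3)] $\norm{x_t-Q(y_{t-1})}_1\le M\sum_{s<t}\kappa^{t-s}\norm{v_s}_\infty$ for every payoff sequence and every $t$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:hood}
Let all players use the same potential rule.
\begin{enumerate}
\item[(a)] There is $c>0$ such that for every $T$ some $2\times2$ zero-sum game has $\Osc_1(T,\frac12)\ge c\sqrt T-1$.
\item[(b)] Let $N\ge8$ be even. Suppose that the rule keeps regret bounded above in every binary $N$-player game with payoffs in $[-\frac12,\frac12]$. Then there are $c>0$ and a single such game, with nonnegative total regret, in which
\[
\Osc_1(T,\tfrac12)\ge c\,T^{\frac12-\frac1{N-4}}-1\qquad\text{for all }T.
\]
\end{enumerate}
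Both parts apply to HOOD with any admissible step size, to MORM, to CAOH, and to Optimistic Hedge with a sufficiently small fixed step size.
\end{theorem}

In the game of part (b), the regrets of these algorithms are bounded above and below, and their Nash gap tends to zero. Their strategies nevertheless keep swinging. In the same game DASH converges, after $O(\log N)$ swings of size $1/2$ per player.

\section{Proof overview}\label{sec:proof}

Complete proofs are in the appendices. They rest on four observations.

\begin{enumerate}
\item\emph{Swings earn credit.} The base learner is charged the fictitious loss $\phi_j$. The effect on her true regret against an action $\alpha$ is
\[
\ip{e_\alpha-p}{\phi_j}=\ip{e_\alpha-q_j}{\phi_j}-\ip{p-q_j}{\phi_j}.
\]
The first term sums to the regret of the anchor, which runs Hedge. The second is a profit of at least $r_j^2/h_k$ in every active round. During a swing of size $4r_j$, either the anchor is active for $h_k/2$ rounds, or $p$ covers a distance $r_j$ within $h_k/2$ steps. In both cases the swing earns credit at least $w_jr_j^2/2$ (Lemma~\ref{lem:swing}).

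\item\emph{Credit pays for slowing down.} A completed epoch $k$ has regret at most $-4\cdot2^kB$, and an unfinished one has regret at most $3\cdot2^kB$. So during epoch $k$ the total regret is at most $(8-2^k)B$. The prediction errors do not disturb this account, because the squared steps of epoch $k$ sum to about $L/h_k$, and $\sum_k1/h_k$ is finite.

\item\emph{Potential rules damp only at second order.} In a biased matching pennies game with stakes $\delta_t$, they rotate through an angle of order $\sum_t\delta_t$ and lose energy of order at most $\sum_t\delta_t^2$. We add players who act as a clock and lower the stakes slightly faster than $t^{-1/2}$. The regret of a clock player is proportional to $\sum_t\delta_t^2$. So it is the constant regret guarantee itself that keeps the rotation alive.

\item\emph{Standing still solves a fixed point problem.} Suppose that most players hardly move between times $\rho t$ and $t$, and that regret is small. In a suitable population game, the profile then gives an approximate fixed point of a Lipschitz map in dimension $\Omega(N)$. Finding one takes $2^{\Omega(N)}$ rounds, so a constant fraction of the players swing in each of $\Omega(\log T)$ such windows.
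\end{enumerate}

\section{Concluding remarks}\label{sec:concl}

Constant regret is compatible with logarithmically many large swings, and no smaller number can be guaranteed uniformly over games. Three questions remain. First, the game in Theorem~\ref{thm:all} grows with $T$. The theorem shows that a horizon-free bound on swings must be at least linear in $N$, but it does not exclude such a bound. Second, we have not shown that the dependence on $K$ and $\eps$ in \eqref{eq:osc} is optimal. Third, for the total movement $\sum_t\norm{x_{t+1}-x_t}_1$ our analysis gives only $O(\sqrt{T\log K})$. We do not know whether comparably simple dynamics can make it polylogarithmic.

\appendix

\section{Analysis of DASH}\label{app:dash}

For integers $k\ge1$ we have $k^22^{-k}\le9/8$, $k^22^{-k/2}\le9/2$, $k^24^{-k}\le1/4$ and $k^64^{-k}\le16$. Since $\eta\le1/100$, it follows that
\begin{equation}\label{eq:par}
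\theta_k\le9\eta\le\tfrac18,\qquad\theta_k\le2^{-k/2},\qquad h_k\eta_k^2\le2\eta^2,\qquad\theta_k^2\le1/h_k.
\end{equation}
In particular $\Gamma_t\le1\le L$, so \emph{the credits of a learning phase sum to at most $29L$}. Until Section~\ref{app:close} we consider one player facing arbitrary vectors $v_t\in[-1,1]^K$, and we write
\[
D(T)=\sum_{t=1}^T\norm{v_t-v_{t-1}}_\infty^2,\qquad P(T)=\sum_{t=2}^TH(x_t,x_{t-1})^2 .
\]
Within epoch $k$ we abbreviate $h=h_k$ and $\theta=\theta_k$.

\subsection{Regret within an epoch}

\begin{lemma}[One Hedge step]\label{lem:hedge}
Let $q\in\Delta_K$ have full support, let $\norm z_\infty\le1/2$, and let $q'\propto q\odot\exp(z)$. Then, for every $\alpha$,
\[
\ip{e_\alpha-q}z\le\log\frac{q'_\alpha}{q_\alpha}+\Var_q(z),\qquad
\max\{H(q,q')^2,\tfrac12\norm{q-q'}_1^2\}\le\Var_q(z).
\]
\end{lemma}

\begin{proof}
Put $\bar z=z-\ip qz\one$ and $\chi=\log\sum_\alpha q_\alpha e^{\bar z_\alpha}$. Then $\bar z_\alpha=\log(q'_\alpha/q_\alpha)+\chi$, and averaging under $q$ gives $\chi=D_{\rm KL}(q\|q')$. Since $e^s\le1+s+s^2$ for $|s|\le1$, we have $\chi\le\Var_q(z)$. Now use \eqref{eq:info}.
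\end{proof}

The lemma applies to $z_t$ and to every $\phi_{j,t}$, whose norms are at most $\eta+1/16$. By Jensen's inequality, $\norm{\sum_jw_j\phi_{j,t}}_\infty^2\le\sum_jw_j\norm{\phi_{j,t}}_\infty^2\le\Ga_t/h$. Therefore
\begin{equation}\label{eq:varz}
\Var_{p_t}(z_t)\le2\eta_k^2\Var_{p_t}(v_t)+2\Ga_t/h\le2\Gamma_t/h .
\end{equation}

\begin{lemma}[Credit lowers regret]\label{lem:epoch}
Let $I$ be an initial segment of epoch $k$ that ends by round $T$, and let $I'$ be its part in the learning phase. For every action $\alpha$,
\[
\eta_k\sum_{t\in I}\ip{e_\alpha-x_t}{v_t}\le2L+\eta^2D(T)-\frac14\sum_{t\in I'}\Gamma_t .
\]
\end{lemma}

\begin{proof}
For $t\in I'$, the definition of $z_t$ gives
\[
\eta_k\ip{e_\alpha-x_t}{v_t}
=\ip{e_\alpha-p_t}{z_t}+\sum_jw_j\ip{e_\alpha-q_{j,t}}{\phi_{j,t}}
-\sum_jw_j\ip{p_t-q_{j,t}}{\phi_{j,t}}-\eta_k\ip{x_t-p_t}{v_t}.
\]
Sum over $I'$. By Lemma~\ref{lem:hedge} and \eqref{eq:varz}, the first term contributes at most $\log K+\frac2h\sum\Gamma_t$. Likewise, the second contributes at most $\log K+\frac1h\sum\Ga_t$. For $j\in J_t$ we have $\ip{p_t-q_{j,t}}{\phi_{j,t}}=\frac{r_j}h\norm{p_t-q_{j,t}}_1\ge r_j^2/h$, so the third term contributes at most $-\sum\Ga_t$. For the last term, polarization and \eqref{eq:par} give
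\[
\eta_k\ip{x_t-p_t}{v_t}=h\eta_k^2\Cov_{p_t}(v_{t-1},v_t)
=\tfrac12\Go_t-\tfrac12h\eta_k^2\Var_{p_t}(v_t-v_{t-1})
\ge\tfrac12\Go_t-\eta^2\norm{v_t-v_{t-1}}_\infty^2 .
\]
The total coefficients of $\Ga_t$ and $\Go_t$ are $\frac3h-1$ and $\frac2h-\frac12$. Both are at most $-\frac14$, since $h\ge8$. The return phase adds at most $2h\eta_k\le\frac14$, and $2\log K+\frac14\le2L$.
\end{proof}

\subsection{One-step movement}

\begin{lemma}[Squared steps]\label{lem:move}
For every $T$ we have $P(T)\le49L+648\eta^2D(T)$.
\end{lemma}

\begin{proof}
Let $t$ and $t+1$ lie in the same learning phase. Write $x_t=p_t\odot f_t$, where the entries of $f_t$ lie in $[\frac34,\frac54]$. Put $H_t=H(p_{t+1},p_t)$ and $d_t=\norm{v_t-v_{t-1}}_\infty$. Then
\[
\norm{f_{t+1}-f_t}_\infty\le\theta\,(2d_t+\norm{p_{t+1}-p_t}_1)\le2\theta d_t+\tfrac14H_t .
\]
The square root is $1$-Lipschitz on $[\frac34,\frac54]$, so
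\[
H(x_{t+1},x_t)\le\sqrt{5/4}\,H_t+\norm{f_{t+1}-f_t}_\infty\le\sqrt2\,H_t+2\theta d_t .
\]
By Lemma~\ref{lem:hedge}, \eqref{eq:varz} and \eqref{eq:par}, we get $H(x_{t+1},x_t)^2\le8\Gamma_t/h+648\eta^2d_t^2$.

Next consider the $h$ steps from $\hat x$ to $\one/K$. At angle $\vartheta=\pi s/(2h)$, the square root of the $\alpha$-th coordinate is the Euclidean norm of $(\sqrt{\hat x_\alpha}\cos\vartheta,\,K^{-1/2}\sin\vartheta)$. By the reverse triangle inequality, each step has Hellinger length at most $\pi/(2h)$. These steps thus contribute at most $\pi^2/(4h)$. Finally, for $k\ge2$, the step from $\one/K$ to the first strategy of epoch $k$ contributes at most $\theta^2\le1/h$.

Apart from the terms $648\eta^2d_t^2$, epoch $k$ contributes at most $(8\cdot29L+\pi^2/4+1)/h_k\le236L/(8k^2)$. The sum over $k$ is less than $49L$.
\end{proof}

\subsection{Counting swings}

\begin{lemma}[Swings earn credit]\label{lem:swing}
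Let $2^j\le s<t$, with $s$ and $t$ in the same learning phase. If $\norm{p_t-p_s}_1\ge4r_j$, then $\sum_{\tau=s}^{t-1}\Gamma_\tau\ge w_jr_j^2/2$.
\end{lemma}

\begin{proof}
Let $n$ be the number of rounds in $[s,t-1]$ in which anchor $j$ is active. If $n\ge h/2$, the terms $\Ga_\tau$ already give the claim. So assume $n+1\le h/2$; recall that $h$ is even.

We claim that there is a set $S\subseteq[s,t-1]$ of at most $n+1$ rounds with $\sum_{\tau\in S}\norm{p_{\tau+1}-p_\tau}_1\ge r_j$. If the anchor is active throughout, take $S=[s,t-1]$. Otherwise let $s'$ and $t'$ be the first and last rounds of $[s,t-1]$ in which it is inactive. At these rounds $p$ is within $r_j$ of the anchor. By Lemma~\ref{lem:hedge}, the anchor moves by at most $n\sqrt2\,r_j/h\le r_j$ in between. Hence $\norm{p_{t'}-p_{s'}}_1\le3r_j$, and we may take $S=[s,s'-1]\cup[t',t-1]$, in which only $t'$ is inactive.

By Cauchy--Schwarz, Lemma~\ref{lem:hedge} and \eqref{eq:varz},
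\[
r_j^2\le|S|\sum_{\tau\in S}\norm{p_{\tau+1}-p_\tau}_1^2\le\frac h2\cdot\frac4h\sum_{\tau\in S}\Gamma_\tau .
\]
Since $w_j\le1$, the lemma follows.
\end{proof}

\begin{lemma}[Swings per epoch]\label{lem:count}
If round $T$ lies in epoch $k$ and $\eps\in(0,1]$, then $\Osc(T,\eps)\le CkL\eps^{-2}\log^2(4/\eps)$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Choose $j$ with $\eps/16<r_j\le\eps/8$. Given successive $\eps$-swings $[s,t]$, put each in the first of the following classes to which it belongs.
\begin{enumerate}
\item $s$ and $t$ lie in different phases. There are at most $2k$ such swings.
\item $s<2^j$. There are at most $16/\eps$ such swings.
\item $s$ and $t$ lie in one return phase. The strategy then moves monotonically along a segment of length at most $2$, so there are at most $2/\eps$ such swings per epoch.
\item An endpoint $\tau\in\{s,t\}$ has $\norm{x_\tau-p_\tau}_1>\eps/4$. If $\tau$ lies in epoch $l$, then
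\[
\norm{x_\tau-p_\tau}_1^2\le\theta_l^2\Var_{p_\tau}(v_{\tau-1})\le\min\{2^{-l},\,h_l\Gamma_\tau\}.
\]
Hence $l\le2\log_2(4/\eps)$, and so $\Gamma_\tau\ge\eps^2/(16h_l)\ge\eps^2/(512\log_2^2(4/\eps))$. A round is an endpoint of at most two swings, and an epoch has credit at most $29L$. This gives $O(L\eps^{-2}\log^2(4/\eps))$ such swings per epoch.
\item All other swings. They have $\norm{p_t-p_s}_1\ge\eps/2\ge4r_j$. By Lemma~\ref{lem:swing}, there are at most $58L/(w_jr_j^2)=O(L\eps^{-2}\log^2(4/\eps))$ of them per epoch.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proofs of the guarantees}\label{app:close}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D^*=\max_iD_i(T)$. Since $|u_i|\le1$, inequality \eqref{eq:info} gives $D_i(T)\le1+4\sum_{j\ne i}P_j(T)$. By Lemma~\ref{lem:move},
\[
D^*\le196NL+2592N\eta^2D^*\le196NL+\tfrac12D^* .
\]
Thus $D^*\le392NL$ and $\eta^2D^*\le L$. Let round $T$ lie in epoch $k$ of player $i$, and note that $L/\eta_l=2^lB$. By Lemma~\ref{lem:epoch}, her regret against any fixed action is at most $(3-7)2^lB$ in each epoch $l<k$, and at most $3\cdot2^kB$ in epoch $k$. Therefore
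\begin{equation}\label{eq:key}
\Reg_i(T)\le-4(2^k-2)B+3\cdot2^kB=(8-2^k)B .
\end{equation}
As $k\ge1$, this proves \eqref{eq:reg}. It also gives $k\le\log_2(8-\Reg_i(T)/B)$, so Lemma~\ref{lem:count} proves the first inequality in \eqref{eq:osc}. The second follows from $\Reg_i(T)\ge-2T$ and $B\ge2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
(a) If $\Reg_i(T)$ does not tend to $-\infty$, then \eqref{eq:osc} is bounded along a subsequence. Since $\Osc_i(T,\eps)$ is nondecreasing in $T$, it is bounded for each $\eps$.

(b) Minimizing $\operatorname{gap}_i(\mu)$ subject to $\operatorname{gap}_j(\mu)\le0$ for all $j\ne i$ is a feasible linear program. If $i$ is tight, its value is $0$. By duality there are $\lambda_{j\alpha}\ge0$ with $\sum_\alpha\lambda_{i\alpha}=1$ and
\[
\sum_{j,\alpha}\lambda_{j\alpha}[u_j(\alpha,a_{-j})-u_j(a)]\ge0\qquad\text{for every pure profile }a.
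\]
Averaging over play and using \eqref{eq:reg} gives $\Reg_i(T)\ge-6B\sum_{j\ne i}\sum_\alpha\lambda_{j\alpha}$. So $x_{i,t}$ converges by (a). If the whole profile converges to $x$, then $\max_\alpha u_i(\alpha,x_{-i})-u_i(x)=\lim_T\Reg_i(T)/T\le0$ for all $i$.

(c) Here $\Reg_i(T)\ge-6B(N-1)$. Insert this in \eqref{eq:osc}.
\end{proof}

\section{The lower bound for arbitrary rules}\label{app:all}

On $\R^n$ we use the normalized inner product $(z,z')=\frac1n\sum_jz_jz'_j$ and its norm $|z|$. We need the following result of Ganor, Karthik C.~S.\ and P\'alv\"olgyi \cite[Corollary 1.3]{GKP21}, which builds on \cite{BR17}.

\begin{cited}[Mean Brouwer problem]
There are constants $\lambda,\eps_0,c_0>0$ such that the following holds for large $n$. Two parties hold maps $f_A,f_B:[0,1]^n\to[0,1]^n$ that are $\lambda$-Lipschitz for $|\cdot|$. Let $F=(f_A+f_B)/2$. Any randomized protocol that, on every input, finds $z$ with $|F(z)-z|\le\eps_0$ with probability at least $2/3$ exchanges at least $2^{c_0n}$ bits in the worst case.
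\end{cited}

We may allow public randomness, after halving $\eps_0$ and $c_0$. Indeed, each party can first replace her map by a uniformly $\eps_0/2$-close one from a fixed family of $\exp(2^{O(n)})$ such maps. Newman's theorem \cite{New91} then removes the public coins at a cost of $O(n)$ bits.

Put $V(z)=F(z)-z\in[-1,1]^n$ and $\Lambda=\lambda+1$, so that $V$ is $\Lambda$-Lipschitz. Fix an integer $R\ge2$ such that $\rho=1/R$ satisfies $9\Lambda\rho\le\eps_0^2/4$.

\subsection{A population game}
There are $N=nR^2$ players $(j,l)$, arranged in $n$ groups of size $R^2$. For $x\in[0,1]^N$ let $\bar x\in[0,1]^n$ be the vector of group averages. Define a binary game by
\[
u^F_{jl}(a)=\tfrac12\,a_{jl}\,V_j(\bar a).
\]
We call a game $u$ \emph{close} to $u^F$ if all corresponding payoffs differ by at most $\rho/4$. Its payoffs then lie in $[-1,1]$.

\begin{lemma}[Swing or find a fixed point]\label{lem:window}
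Consider any sequence of play in a game close to $u^F$. Let $t=R^m$ with $m\ge1$. Suppose that $\Reg_i(t)\le\rho t$ for all $i$ and that $|V(\bar x_t)|>\eps_0/2$. Then at least $\frac34\rho^2N$ players make a $\rho$-swing within $[R^{m-1},R^m]$.
\end{lemma}

\begin{proof}
Let $d_i(x)=u_i(1,x_{-i})-u_i(0,x_{-i})$. Changing one action moves $\bar a$ by $1/(R^2\sqrt n)$ in the norm $|\cdot|$, so it changes each coordinate of $V(\bar a)$ by at most $\Lambda/R^2$. Hence $2d_{jl}(x)$ is within $\rho+\Lambda/R^2\le2\Lambda\rho$ of $\E_{a\sim x}V_j(\bar a)$. Also
\[
|\E_{a\sim x}V(\bar a)-V(\bar x)|\le\Lambda\,\E_{a\sim x}|\bar a-\bar x|\le\Lambda\rho,
\]
because each $\bar a_j$ has variance at most $1/R^2$. It follows that, for every $\zeta\in[0,1]^n$,
\begin{equation}\label{eq:dev}
\frac2N\sum_{j,l}(\zeta_j-x_{jl})\,d_{jl}(x)\ge(\zeta-\bar x,V(\bar x))-3\Lambda\rho .
\end{equation}

Let $z=\bar x_t$ and $\zeta=F(z)$. Suppose that $|\bar x_s-z|\le\rho$ for all $s\in[\rho t,t]$. For these $s$,
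\[
(\zeta-\bar x_s,V(\bar x_s))=(V(z),V(\bar x_s))+(z-\bar x_s,V(\bar x_s))\ge|V(z)|^2-2\Lambda\rho .
\]
For the at most $\rho t$ earlier rounds, the left side is at least $-1\ge|V(z)|^2-2$. Compare player $(j,l)$ with the fixed mixed strategy $\zeta_j$, and sum \eqref{eq:dev} over $s\le t$. This gives
\[
2\rho\ge\frac2{Nt}\sum_i\Reg_i(t)\ge|V(z)|^2-7\Lambda\rho .
\]
So $|V(z)|^2\le9\Lambda\rho\le\eps_0^2/4$, a contradiction.

Thus some $s\in[\rho t,t]$ has $\frac1N\sum_i(x_{i,s}-x_{i,t})^2\ge|\bar x_s-\bar x_t|^2>\rho^2$. At least a fraction $\frac34\rho^2$ of the players then have probabilities that differ by at least $\rho/2$, which is an $\ell_1$ distance of at least $\rho$.
\end{proof}

\subsection{Simulating exact feedback}
A single real number can hold unboundedly many bits, so a communication bound does not apply directly. We first perturb the game.

\begin{lemma}[Fixed points are not found]\label{lem:sim}
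Let $T$ be large and $n=\lceil2c_0^{-1}\log_2T\rceil$. For every centralized rule there are maps $f_A,f_B$ and a game close to $u^F$ in which, with probability at least $1/4$, we have $|V(\bar x_t)|>\eps_0/2$ for all $t\le T$.
\end{lemma}

\begin{proof}
View a game as a vector in $\R^d$, where $d=N2^N$. Run the rule on $u=u^F+\sigma G$, where $G$ is a standard Gaussian vector and $\sigma=\rho/(4N)$. Feedback outside $[-1,1]$ is clipped before the rule sees it. The game $u$ fails to be close to $u^F$ with probability at most $2de^{-N^2/2}$, which is below $1/50$ for large $T$.

In $T$ rounds, the feedback consists of $2NT$ adaptively chosen linear functionals of $u$. Apply Gram--Schmidt to them in order, omitting any functional in the span of its predecessors. The run is then determined by the seed and by the answers $\ip{\psi_m}u$. Here the $\psi_m$ are orthonormal, and each is a function of the seed and the earlier answers. By rotation invariance of $G$, the conditional law of the $m$-th answer is normal with mean $\ip{\psi_m}{u^F}$ and variance $\sigma^2$.

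The two parties simulate this process with a public seed. Since $u^F=\frac12u^{f_A}+\frac12u^{f_B}$, the mean is the sum of two numbers of size at most $\sqrt d$, one known to each party. Each announces her number to within $\sigma/(200NT)$, using $O(N+\log T)$ bits. The simulated answer is the sum of the announcements plus a fresh public normal variable with mean $0$ and variance $\sigma^2$. Given the same past, the true and simulated answers are within total variation distance $1/(100NT)$. So the two runs are within total variation distance $1/50$.

Finally the parties exchange $f_A(\bar x_t)$ and $f_B(\bar x_t)$ for all $t\le T$, to coordinatewise accuracy $\eps_0/4$. They output the $\bar x_t$ with the smallest estimate of $|V(\bar x_t)|$. This output is correct whenever some $t$ has $|V(\bar x_t)|\le\eps_0/2$. The protocol uses $O(T\log^2T)<2^{c_0n}$ bits, so on some input it fails with probability more than $1/3$.

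For that input, the probability that $u$ is close to $u^F$ and that the true run has $|V(\bar x_t)|>\eps_0/2$ for all $t\le T$ is at least $\frac13-\frac2{50}>\frac14$. By averaging, we can fix a suitable value of $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Take the game of Lemma~\ref{lem:sim}, which has $N=nR^2=O(\log T)$ players, and suppose that the event of that lemma occurs. If $\Reg_i(t)\le\rho t$ for all $i$ and all $t\in[\sqrt T,T]$, then Lemma~\ref{lem:window} applies to each $m$ with $\sqrt T\le R^m\le T$. There are at least $\lfloor\frac12\log_RT\rfloor$ such $m$, and their windows overlap only at endpoints. Hence $\frac1N\sum_i\Osc_i(T,\rho)\ge\frac34\rho^2\lfloor\frac12\log_RT\rfloor$.
\end{proof}

\section{Oscillations of HOOD and other potential rules}\label{app:hood}

In this appendix, constants may depend on the rule and on $N$. We write scores as $y=(y^0,y^1)$, and $Q^1$ for the probability that $Q$ gives to action $1$. Let $x^\circ=Q^1(0)$, and choose $x^*\in\{\frac18,\frac78\}$ with $|x^*-x^\circ|\ge\frac38$. Define
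\[
U(a_1,a_2)=(a_1-x^*)(a_2-x^*).
\]

\subsection{Matching pennies with varying stakes}

\begin{lemma}[Rotation outlasts damping]\label{lem:rotor}
For every potential rule there is $c_1\in(0,1]$ with the following property. Suppose that two players use the rule, and that their payoff functions in round $t$ are $\delta_tU$ and $-\delta_tU$, where $\delta_t\ge0$. If $\sum_{t\le T}\delta_t^2\le c_1$, then $\Osc_1(T,\frac12)\ge c_1\sum_{t\le T}\delta_t-1$.
\end{lemma}

\begin{proof}
\emph{Step 1: a periodic orbit.}
For $y=(y_1,y_2)\in\R^2\times\R^2$, let $W(y)$ be the pair of centered payoff vectors of the game $(U,-U)$ at the profile $(Q(y_1),Q(y_2))$. By (P2), the vector field $W$ is bounded and Lipschitz. Define
\[
I(y)=\Bigl(\Phi(y_1),\ \Phi(y_2),\ \sum_{i=1,2}\bigl[(1-x^*)y_i^0+x^*y_i^1\bigr]\Bigr).
\]
Then $DI(y)W(y)=0$. For the first two components, this holds because $\nabla\Phi(y_i)$ is parallel to the strategy played. For the third, the two players' gains from deviating to $x^*$ are $-U$ and $U$.

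We show that $\mathcal O=\{y:I(y)=I(0)\}$ is a single periodic orbit of $W$. For $d\in\R$, the function $s\mapsto\Phi(-s,d-s)$ is strictly decreasing. It exceeds $\Phi(0)$ for very negative $s$ by (P1), and it is at most $\Phi(0)$ for $s\ge\max\{0,d\}$. So it equals $\Phi(0)$ at a unique point $s=E(d)$, and $E(0)=0$. Implicit differentiation gives $E'(d)=Q^1(-E(d),d-E(d))$. By (P1), $E$ is convex and $E(d)\ge\max\{0,d\}-C$. Hence $e(d)=E(d)-x^*d$ is convex and coercive, with $e(0)=0$ and $e'(0)=x^\circ-x^*\ne0$. In particular $\min e<0$.

In the coordinates $d_i=y_i^1-y_i^0$, the set $\mathcal O$ is $\{e(d_1)+e(d_2)=0\}$. This is the boundary of a compact convex set with nonempty interior. On it the flow reads
\[
\dot d_1=e'(d_2),\qquad\dot d_2=-e'(d_1).
\]
There is no rest point on $\mathcal O$, since $0$ is not the minimum of $e(d_1)+e(d_2)$. So $\mathcal O$ is a periodic orbit, of some period $\Pi$. Along it, player 1 plays $x^*+e'(d_1)$. This equals $x^\circ$ at the origin, and it equals $x^*$ at a point where $d_2$ is maximal.

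\smallskip\emph{Step 2: the scores stay near the orbit.}
Let $S=\sum_{t\le T}\delta_t^2\le1$, and let $Y_t=(y_{1,t},y_{2,t})$. We have $\norm{v_{i,t}}_\infty\le\delta_t\le\sqrt S$. By (P3),
\begin{equation}\label{eq:euler}
\norm{x_{i,t}-Q(y_{i,t-1})}_1\le C\sqrt S,\qquad
Y_t=Y_{t-1}+\delta_tW(Y_{t-1})+\varrho_t,\qquad\sum_{t\le T}\norm{\varrho_t}\le CS .
\end{equation}
For the last bound, use $\norm{\varrho_t}\le C\sum_{s<t}\kappa^{t-s}\delta_s\delta_t$ and $2\delta_s\delta_t\le\delta_s^2+\delta_t^2$. Also $\norm{Y_t-Y_{t-1}}\le C\delta_t$. Since $DI$ is locally Lipschitz and $DI\cdot W=0$, we get $\norm{I(Y_t)-I(0)}\le CS$ as long as $Y_0,\dots,Y_t$ lie within distance $1$ of $\mathcal O$.

Fix $\beta\in(0,\frac12)$. On the compact set $\{\beta\le\dist(\cdot,\mathcal O)\le2\beta\}$, the function $\norm{I-I(0)}$ has a positive minimum. If $S$ is small enough in terms of $\beta$, the sequence $Y_t$, which starts at $0\in\mathcal O$, can neither enter this set nor jump over it. Thus $\dist(Y_t,\mathcal O)<\beta$ for all $t\le T$.

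\smallskip\emph{Step 3: one swing per period.}
Split the rounds greedily into consecutive blocks with $\Pi\le\sum\delta_t\le\Pi+1$. There are at least $\sum_{t\le T}\delta_t/(\Pi+1)-1$ complete blocks. Consider one that starts at round $t_0$. Let $Z$ be the solution of $\dot Z=W(Z)$ that starts at a point of $\mathcal O$ nearest to $Y_{t_0-1}$, and put $\tau_t=\sum_{s=t_0}^{t-1}\delta_s$. By \eqref{eq:euler} and the discrete Gronwall inequality,
\[
\norm{Y_{t-1}-Z(\tau_t)}\le C(\beta+S)\qquad\text{for all $t$ in the block},
\]
with $C$ independent of $\beta$. Every point of $[0,\Pi]$ is within $\sqrt S$ of one of these $\tau_t$. So during the block, player 1 comes within $C(\beta+\sqrt S)$ of both $x^\circ$ and $x^*$. Choose $\beta$, and then $c_1\le1/(\Pi+1)$, so that this error is at most $1/16$. Her probability then changes by at least $\frac38-\frac18=\frac14$, which is a swing of size $\frac12$.
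\end{proof}

Part (a) of Theorem~\ref{thm:hood} follows by taking $\delta_t=\sqrt{c_1/T}$ for all $t$.

\subsection{A clock made of players}

\begin{proof}[Proof of Theorem~\ref{thm:hood}(b)]
Write $N=2l+2$ and $m=2l-1$. For constants $\gamma,\delta\in(0,\frac12]$ to be chosen, let
\[
u_1(a)=-u_2(a)=\delta\,U(a_1,a_2)\prod_{j=3}^{l+2}a_j,\qquad
u_i(a)=-\gamma\prod_{j=3}^Na_j\quad(i\ge3).
\]
We call the $2l$ players $i\ge3$ the clock. At any profile, a clock player weakly gains by deviating to action $0$, and the gains of players 1 and 2 from deviating to $x^*$ sum to zero. So the game has nonnegative total regret.

The clock is unaffected by players 1 and 2 and by $\delta$. By symmetry, all clock players choose action $1$ with the same probability $z_t$, and they observe the payoff vector $(0,-\gamma z_t^m)$. Let $y_t$ be their common score, and put $\tilde z_t=Q^1(y_{t-1})>0$. By (P2) and (P3), there is $M'$, independent of $\gamma$, such that
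\begin{equation}\label{eq:clock}
|\tilde z_{t+1}-\tilde z_t|\le M'\gamma z_t^m,\qquad|z_t-\tilde z_t|\le M'\gamma\sum_{s<t}\kappa^{t-s}z_s^m .
\end{equation}
Choose $\gamma$ so that $2M'\gamma\le1-\sqrt\kappa$ and $2M'\gamma\sum_{j\ge1}\kappa^{j/2}\le\frac12$.

We claim that $|z_t-\tilde z_t|\le\tilde z_t/2$ for all $t$. Suppose this holds for all $s<t$. Then $z_s^m\le2\tilde z_s$, so the first bound in \eqref{eq:clock} gives $\tilde z_{s+1}\ge\sqrt\kappa\,\tilde z_s$ for $s<t$. Hence $z_s^m\le2\kappa^{-(t-s)/2}\tilde z_t$, and the second bound proves the claim at $t$.

Consequently $\tilde z_t-\tilde z_{t+1}\le2^mM'\gamma\tilde z_t^m$ and $\tilde z_{t+1}\ge\sqrt\kappa\,\tilde z_t$ for all $t$. By convexity of $z\mapsto z^{1-m}$,
\[
\tilde z_{t+1}^{\,1-m}-\tilde z_t^{\,1-m}\le(m-1)\,\tilde z_{t+1}^{\,-m}(\tilde z_t-\tilde z_{t+1})\le C .
\]
Summing gives $z_t\ge c\,t^{-1/(m-1)}=c\,t^{-1/(2l-2)}$ for some $c>0$.

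The regret of a clock player against action $0$ is $\gamma\sum_{t\le T}z_t^{2l}$. By hypothesis it is bounded, so $\sum_tz_t^{2l}<\infty$. Choose $\delta$ with $\delta^2\sum_tz_t^{2l}\le c_1$. Players 1 and 2 are now in the setting of Lemma~\ref{lem:rotor} with $\delta_t=\delta z_t^l$, for every $T$. Finally,
\[
\sum_{t\le T}\delta_t\ge\delta c^l\,T^{1-\frac l{2l-2}}=\delta c^l\,T^{\frac12-\frac1{N-4}}.\qedhere
\]
\end{proof}

\subsection{The known algorithms are potential rules}
It remains to prove the last sentence of Theorem~\ref{thm:hood}. Bounded regret for the four algorithms is proved in \cite{ALM26,SP26,HL26,Ha26}. All four are unchanged when a constant is added to the payoffs, so these results cover payoffs in $[-\frac12,\frac12]$. We check Definition~\ref{def:pot}, using $\norm{g_t}_\infty\le2\norm{v_t}_\infty$. Below, $\eta$ is the step size of the algorithm in question.

\smallskip\noindent\emph{HOOD.}
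Let $\psi$ be the lifted regularizer of \cite{ALM26}, and let $\Phi(y)=\max_z\{\ip yz-\psi(z)/\eta\}$, the maximum being over the lifted simplex. By \cite[Lemmas A.3 and A.4]{ALM26}, $\Phi$ is smooth with positive gradient, and $Q$ is Lipschitz. The function $\Phi$ is convex, and $\Phi(y)\ge\max_\alpha y^\alpha$ because $\psi(e_\alpha)=0$. This gives (P1). The algorithm plays $Q(y_{t-1}+m_t)$, where $m_t$ is its predictor. By \cite[Lemma B.1]{ALM26}, $m_t=-\sum_{j\ge1}b_jg_{t-j}$, where
\[
\sum_{j\ge0}b_j\zeta^j=\Bigl(\frac{1-\zeta}{1-\frac N{N+1}\zeta}\Bigr)^{N+1}.
\]
The $b_j$ decay geometrically, which gives (P3).

\smallskip\noindent\emph{Optimistic Hedge.}
Take $\Phi(y)=\log\sum_\alpha e^{\eta y^\alpha}$. The algorithm plays $Q(y_{t-1}+v_{t-1})$, and (P1)--(P3) are immediate.

\smallskip\noindent\emph{MORM.}
Let $b=2+\log2$. Let $f(s)=1/(1-s)$ for $s\le0$ and $f(s)=1+s$ for $s\ge0$. Up to a constant factor, the potential of \cite{SP26} is $\Phi(y)=\norm{(f(\eta y^\alpha/b))_\alpha}_{b-1}$. The function $f$ is positive, convex and unbounded above, and $f'$ is positive and Lipschitz. This gives the required regularity and (P1). The weights $f^{b-2}f'$ that define $Q$ have a Lipschitz logarithm, which gives (P2). The algorithm plays $x_t\propto Q(y_{t-1})\odot(\one+4\eta g_{t-1})$ with $\eta\le1/32$, which gives (P3).

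\smallskip\noindent\emph{CAOH.}
Put $S(y,b)=b\log(\frac12\sum_\alpha e^{y^\alpha/b})$ and $b(r)=\sqrt{\beta^2+(r/\Lambda)^2}$, where $\beta>0$ and $\Lambda\ge16$ are the parameters of \cite{HL26}. Starting from $r_0=0$, the algorithm computes
\[
r_t=S(y_t,b(r_{t-1})),\qquad x_{t+1}=\softmax\bigl((y_t+v_t)/b(r_t)\bigr).
\]
Since $|\partial_bS|\le\log2$ and $|b'|\le1/16$, the map $r\mapsto S(y,b(r))$ is a $\frac1{16}$-contraction. Let $\Phi(y)$ be its fixed point. By the implicit function theorem, $\Phi$ is smooth and Lipschitz with positive gradient, and $Q(y)=\softmax(y/b(\Phi(y)))$. We have $\Phi(0)=0$ and $\{\Phi\le0\}=\{S(\cdot,\beta)\le0\}$, which gives (P1). The map $(y,b)\mapsto\softmax(y/b)$ is Lipschitz on $\R^2\times[\beta,\infty)$, which gives (P2). Finally,
\[
|r_t-\Phi(y_t)|\le\tfrac1{16}|r_{t-1}-\Phi(y_t)|\le\tfrac1{16}|r_{t-1}-\Phi(y_{t-1})|+C\norm{v_t}_\infty ,
\]
and iterating this inequality gives (P3). This completes the proof of Theorem~\ref{thm:hood}.\qed

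\end{document}
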